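# The Spectrum of Regret in Markov Decision Processes under Hard Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a finite Markov Decision Process (MDP) in which the agent earns rewards and spends $M$ resources that are supplied at constant rates. The constraints are hard: on every sample path, and at every time, spending must not exceed the supply received so far. The expected regret over $T$ steps is measured against the optimal reward under average cost constraints. We determine all possible growth exponents of the optimal regret. They form the set
$$[0,\tfrac15]\ \cup\ \{\tfrac14,\tfrac13,\tfrac12\}.$$

On every communicating instance with a cheap action, the optimal regret is $\Theta(T^{1/2})$, $\Theta(T^{1/3})$, $\Theta(T^{1/4})$ or $O(T^{1/5})$, and a finite linear-algebraic criterion tells which. Conversely, every positive exponent $\alpha$ in the above set occurs as $\Theta(T^\alpha)$ on a unichain instance of bounded size. One instance with rational data has the transcendental exponent $\arctan(1/3)/\pi$. We then give a learning algorithm that does not know the transition probabilities and never violates the constraints. Up to logarithmic factors, it matches the optimal known-model regret in the first three cases and has regret $O(T^{1/5})$ in the fourth.

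## 1. Introduction

In a constrained Markov Decision Process (CMDP), an agent maximizes its rewards subject to limits on its costs. The classical theory places these limits on long-run averages, and the optimal reward $r^*$ is then the value of a linear program. An agent that follows this program may spend resources long before they are supplied.

This is often impossible. Consider a plant that receives steady deliveries of several materials and runs processes with random yields. It cannot use a material that is out of stock, and so it holds reserves. Any reserve that remains when operations end could have been turned into reward. The plant must therefore build up its stocks, protect them against fluctuations, and run them down in time.

Singh, Gupta and Shroff (2020) formulated learning in MDPs under such hard constraints, and conjectured that a learner can still earn $r^*$ per step. We study the quantitative form of their problem:

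a) **Known MDP**: How fast can the loss caused by hard constraints grow with the horizon?

b) **Unknown MDP**: Can one learner adapt to the rate of the instance that it faces?

### 1.1 Previous Works

**Average Constraints**: Altman (1999) develops the planning theory. Regret and violation bounds of order $\tilde O(\sqrt T)$ for weakly communicating CMDPs are due to Chen et al. (2022) and, with an efficient algorithm, to Yu et al. (2026). These guarantees permit overspending.

**Hard Constraints**: Singh et al. (2020) measure regret against a finite-buffer policy rather than against $r^*$. Brázdil et al. (2016) study long-run rewards with one replenished resource. For bandits with replenished resources, Kumar and Kleinberg (2022) obtain bounded regret for a known model and logarithmic regret for an unknown one, under non-degeneracy assumptions. They also show that a zero drift can cause regret $\Theta(\sqrt T)$. The same contrast between a bounded gap and a $\sqrt T$ gap appears in revenue management with finitely many customer types (Jasin and Kumar, 2012; Bumpensanti and Wang, 2020). Intermediate powers of $T$ are known for continuous type distributions, where they come from the shape of the distribution near a threshold (Besbes et al., 2025; Zhang, 2026). Our models are finite.

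**Related Techniques**: Zuleger (2020) proves that a connected vector addition system with initial counters $n$ can run for $\Theta(n^k)$ steps, with $k$ an integer, or for at least exponentially many steps. Ajdarów (2025, 2026) obtains integer exponents, up to factors $n^{\varepsilon}$, for probabilistic systems. Our ladders adapt Zuleger's nested components and Ajdarów's idea of resetting accumulated noise. Those problems impose no terminal condition. Here the final stock matters, and this is what makes integrality fail. The harmonic function in our examples is that of Varadhan and Williams (1985) for reflected Brownian motion in a wedge. Aspandiiarov et al. (1996) use such functions for reflected random walks.

### 1.2 Contributions

#### Known MDP

1. We prove that no exponent lies in $(\frac15,\frac14)$, $(\frac14,\frac13)$ or $(\frac13,\frac12)$, and we characterize the instances with each of the three isolated exponents (Theorem 3). No non-degeneracy is assumed.

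2. We show that every exponent up to $\frac15$ occurs, with at most ten constraints (Theorem 5).

#### Unknown MDP

1. One algorithm attains the optimal exponent on every instance whose exponent is at least $\frac15$ (Theorem 7). It also confirms the conjecture mentioned above.

2. Below $\frac15$, we do not know how to compute the exponent of a given instance, or whether one learner attains it everywhere. Our constants depend on the instance, and we make no claim of computational efficiency.

## 2. Preliminaries

The state and action spaces $\mathcal S,\mathcal A$ are finite, and $S=|\mathcal S|$. A pair $e=(s,a)$ has state $s_e$, transition law $p_e$, reward $r_e\in[0,1]$ and cost vector in $[0,1]^M$. Resources are supplied at the rate $c^{ub}\in[0,1]^M$. We let $u_e\in[-1,1]^M$ be the supply minus the cost. For $h:\mathcal S\to\mathbb R$, write $p_eh=\sum_{s'}p_e(s')h(s')$.

A *flow* on a set $F$ of pairs is a real vector $f$, of arbitrary signs and zero outside $F$, such that $\sum_ef_e(p_eh-h(s_e))=0$ for all $h$. For $K\subseteq\mathcal S$, put
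$$u(f,K)=\sum_{e:\,s_e\in K}f_eu_e,\qquad u(f)=u(f,\mathcal S).$$

A *rule* may be randomized and history dependent. We write $|\cdot|$ and $\|\cdot\|$ for the $\ell_1$ and Euclidean norms. The letters $C,c$ denote positive constants that depend only on the instance. The notation $Z=o_P(a)$ means that $Z/a\to0$ in probability.

## 3. Problem Studied

### 3.1 Hard Sample-Path Constraints

Let $e_t$ be the pair played at time $t$, and let $X_t=\sum_{i\le t}u_{e_i}$ be the *stock*. A rule is *feasible* if $X_t\ge0$ for all $t\le T$, almost surely. The optimal reward under average constraints is
$$r^*=\max\Big\{\sum_ef_er_e:\ f\ge0\text{ is a flow},\ \sum_ef_e=1,\ u(f)\ge0\Big\}.\tag{1}$$
For a fixed initial state, define
$$\Delta(T)=r^*T-\sum_{t\le T}r_{e_t},\qquad R(T)=\inf_{\phi\text{ feasible}}\mathbb E_\phi\Delta(T).\tag{2}$$
The rule $\phi$ may depend on $p$ and $T$, so $R(T)$ is also a lower bound for every feasible learner. The *exponent* of the instance is
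$$\limsup_{T\to\infty}\frac{\log\max\{1,R(T)\}}{\log T}.$$

### 3.2 List of Assumptions Made

**Assumption 1** The MDP is communicating.

**Assumption 2** For some $\gamma>0$, every state has a *cheap* action, for which $u_e\ge\gamma\mathbf 1$.

Assumption 2 is that of Singh et al. (2020), and it makes (1) feasible. Our main result follows from Theorems 3 and 5 below, together with the fact that constant rewards give exponent zero.

**Theorem 1** *The exponents of the instances that satisfy Assumptions 1 and 2 form exactly the set $[0,\frac15]\cup\{\frac14,\frac13,\frac12\}$.*

### 3.3 Regret Decomposition

Duality for (1) gives $\lambda\ge0$ and $h^*$ such that
$$g_e:=r^*-r_e-\lambda\cdot u_e-p_eh^*+h^*(s_e)\ge0.$$
Telescoping $h^*$ yields
$$\mathbb E\Delta(T)=\mathbb E\sum_{t\le T}\big(g_{e_t}+\lambda\cdot u_{e_t}\big)+O(1).\tag{3}$$

For bookkeeping, we add a *disposal pair* for each state and each resource $i$. It leaves the state unchanged, removes one unit of resource $i$, and has $g_e=\lambda_i$. Disposal steps are imaginary: they use no real time and contribute zero to the sum in (3). From now on $E$ denotes the set of all pairs, real or disposal.

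## 4. The Discrete Part of the Spectrum

Suppose that the agent can afford regret $n$. It can then play any pair about $n$ times. It can play some pairs about $n^2$ times, because their drifts cancel and their noise stays of order $n$. These may in turn correct the noise of other pairs, which can be played still more often. We now describe this hierarchy.

Consider nested sets $E=E_1\supseteq\dots\supseteq E_k\neq\emptyset$ and nested subspaces $\mathbb R^M=U_1\supseteq\dots\supseteq U_k$. Informally, the pairs in $E_j$ are played $n^j$ times, and the stock can travel a distance $n^j$ along $U_j$.

Let $G_j$ be the graph on $\mathcal S$ with an arc $s_e\to s'$, labelled $u_e$, whenever $e\in E_j$ and $p_e(s')>0$. Its weakly connected components, including isolated states, are the *$j$-clusters*. The only $1$-cluster is $\mathcal S$.

For $j\ge2$, let $\mathcal F_j(s)$ be the space of flows $f$ on $E_j$ such that
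$$u(f,K)\in U_{j-i+1}\quad\text{for all }2\le i\le j\text{ and all }i\text{-clusters }K\not\ni s.\tag{4}$$
Put $A_1(s)=\mathbb R^M$ and, for $j\geq 2$,
$$A_j(s)=\{u(f):f\in\mathcal F_j(s)\},\qquad Z_j(s)=\sum_{a=1}^{j-1}\big(A_a(s)\cap U_{j-a}\big).$$
The spaces $A_j(s)$ decrease with $j$.

**Definition 2 (Ladder)** These sets and subspaces form a *ladder of depth $k$* if $g=0$ on $E_2$ and the following hold for all $2\le j\le k$ and all states $s$.

- **(L1)** Some $f\in\mathcal F_j(s)$ is strictly positive on $E_j$ and has $u(f)=0$.
- **(L2)** $U_j\subseteq A_j(s)$, and $U_j$ is spanned by its nonnegative vectors.
- **(L3)** The labels of every directed closed walk from $s$ in $G_j$ sum to an element of $Z_j(s)$.

By (L1), every cluster is strongly connected, and $E_k$ contains a real pair. For the flow in (L1) with $j=2$, the sum $\sum_ef_eg_e$ equals $\sum_{e\text{ real}}f_e(r^*-r_e)$. Hence the definition does not depend on the choice of dual solution.

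A ladder of depth $2$ always exists. Take an optimal flow in (1), cancel its surplus with disposal pairs, let $E_2$ be the resulting support, and put $U_2=\{0\}$. Complementary slackness gives $g=0$ on $E_2$.

Let $k(p)$ be the largest $k\le5$ for which a ladder of depth $k$ exists. The following result is proved in Appendices A and B.

**Theorem 3** *If $k(p)\le4$, then $R(T)=\Theta(T^{1/k(p)})$. If $k(p)=5$, then $R(T)=O(T^{1/5})$.*

**Remark 4** It is enough to check (L3) on the simple cycles in the cluster of $s$. The existence of a ladder of a given depth is thus a first-order statement over the reals, and $k(p)$ is computable for rational data.

## 5. The Continuous Part of the Spectrum

By (3), leftover stock counts as regret. Sometimes a surplus of size $y$ can be used up at a loss of only $\sqrt y$. Since this loss is concave, it pays to stake the surplus on a fair gamble first. Gambles move the stock by about $\sqrt T$ at most, so they are of no use to an agent that can afford regret $T^{1/4}$. At smaller regrets they can decide the rate.

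Our instances are bandits. Fix $\beta\in(\frac12,1)$, put $\kappa=\tan(\pi\beta/4)$, and fix integers $L>m\ge0$. There are two resources $x=(x_1,x_2)$, and $L+1$ further *couples* of resources, numbered $0,\dots,L$. A *shift* adds $\pm(1,-1)$ to a couple, and a *random shift* uses a fair sign.

| Arm | Effect on the stock |
|---|---|
| $\text{work}_1$ | random shift of couple $1$ |
| $\text{work}_i^\pm$, $2\le i\le L$ | random shift of couple $i$, and a shift of couple $i-1$ with the indicated sign |
| produce | adds $1$ to $x_1$, to $x_2$, and to both members of each couple $i>m$ |
| $\text{burn}_l$, $l=1,2$ | subtracts $1$ from $x_l$, with a random shift of couple $0$ |
| gamble | adds a uniformly random element of $\{(\pm1,0),(0,\pm1)\}$ to $x$ |
| $\text{convert}_l$, $l=1,2$ | adds $d_l$ to $x$, where $d_1=(1,-\kappa)$ and $d_2=(-\kappa,1)$ |

To obtain a CMDP, take a hub state and one state for each possible effect $v$, including $v=0$. The process starts at the hub, and each *round* has two steps.

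- At the hub, the agent either pulls an arm, with $u=0$, and moves to the state of its outcome, or plays the cheap action, with $u=\mathbf 1$, and moves to state $0$.
- At state $v$, it either accepts $u=v$ or plays the cheap action $u=\mathbf 1$. It then returns to the hub.

The reward is minus the change in $x_1+x_2$, less one for a cheap action. Affine rescaling brings all data into $[0,1]$ and changes the regret by a constant factor. The MDP is communicating, and every stationary policy has a single recurrent class.

The *plain chain* of length $L$ keeps only the couples $1,\dots,L$ and the work arms. The following result is proved in Appendix C.

**Theorem 5** *The plain chain has $R(T)=\Theta(T^{1/(L+1)})$. The full instance has $R(T)=\Theta(T^\alpha)$, with $\alpha$ as follows.*

| $(L,m)$ | $\alpha$ | Range as $\beta$ varies |
|---|---|---|
| $(2,1)$ | $1/(4+2\beta)$ | $(1/6,\,1/5)$ |
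| $(2,0)$ | $1/4-\beta/6$ | $(1/12,\,1/6)$ |
| $(3,0)$ | $(1-\beta)/4$ | $(0,\,1/8)$ |

*With the plain chains of length at most $5$, these realize every $\alpha\in(0,\frac15]\cup\{\frac14,\frac13,\frac12\}$ using at most ten resources.*

**Remark 6** For $(L,m)=(3,0)$ and $\kappa=\frac12$, the data are rational and $\alpha=\arctan(1/3)/\pi\approx0.1024$. The number $e^{2\pi i\alpha}=(4+3i)/5$ is algebraic and is not a root of unity. Hence $\alpha$ is transcendental, by the Gelfond–Schneider theorem.

## 6. TOUR-HARD: A Learning Algorithm

We now suppose that $r$ and $u$ are known and $p$ is not.

The *type* of a communicating kernel $p$ consists of its support, the number $k=k(p)$, and the sets $E_2,\dots,E_k$ of a ladder of depth $k$. If several choices of sets are possible, take the first in a fixed order. Write $k_e=\max\{j:e\in E_j\}$.

By Remark 4 and quantifier elimination, the kernels of each type form a semialgebraic set. Semialgebraic stratification (Bochnak et al., 1998, Section 9.1) partitions the communicating kernels into finitely many *strata* of constant type, with the following property. If a stratum meets the closure of a different stratum, then the first has strictly smaller dimension.

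A *tour* is a rule on $E$ together with a stopping time $\tau$. Its stock $X_t$ is counted from its start and may be negative. Let $N_e$ be its number of plays of $e$, and let $D=\max_{0\le t\le\tau}\max_i(-X_{t,i})$ be its largest deficit.

**Safe execution**: A *detour* from a state $s$ repeats the following block until the block ends at $s$. Play $\lceil(S+1)/\gamma\rceil$ cheap actions, and then at most $S$ uniformly random real actions, stopping on reaching $s$. A detour gains at least one unit of every resource and never takes the stock below its starting value. Its length has an exponential tail.

Before each step of a tour, insert detours until their number is at least one plus the tour's current deficit. Disposals are only imagined. The real stock then stays nonnegative, and at most $D+2$ detours are made.

**Plausible kernels**: Put $H=\lceil\log T\rceil$ and fix a type. A run of a tour is *$n$-good* if
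$$n^{k_e}\le N_e\le H^2n^{k_e}\ \text{ for all }e,\qquad D\le H^2n,\qquad |X_\tau|\le H^2n.$$
Let $\mathcal Q$ consist of the kernels $q$ with the given support, with nonzero entries at least $1/H$, and with the following property. For every integer $2\le n\le T$ and every initial state, some tour is $n$-good with $q$-probability at least $1-T^{-4}$. Fix such a tour, abort it as soon as an upper limit on $N_e$ or $D$ is exceeded, and call it the *$n$-tour of $q$*.

---

**Algorithm 1** TOUR-HARD

**Input:** $\mathcal S,\mathcal A,r,u$ and the horizon $T$. Maintain sample counts $\nu_e$ and empirical laws $\hat p_e$ for the real pairs.

**Explore:** Alternate $\lceil S/\gamma\rceil$ cheap actions with $S$ uniformly random actions until $\nu_e\ge32H^5$ for every real pair.

**Estimate the type:** Among the strata that meet the ball of radius $1/H$ around $\hat p$, choose one of least dimension and adopt its type.

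**while** time remains **do**

1. Let $n\ge2$ be the largest integer such that $\nu_e\ge H^5n^{k_e}$ for all real $e$, and at least $H^4n^k$ steps remain.
2. Choose $q\in\mathcal Q$ with $\|q_e-\hat p_e\|^2\le H^2/\nu_e$ for all real $e$.
3. Safely execute the $n$-tour of $q$. If no such $n$ or $q$ exists, play cheap actions until the end.

**end while**

---

The following result is proved in Appendix D.

**Theorem 7** *TOUR-HARD is feasible, and on every instance it satisfies*
$$\mathbb E\Delta(T)=O\big(T^{1/k(p)}\log^7T\big)=O\big((R(T)+T^{1/5})\log^7T\big).$$
*When restarted with doubling horizons, it earns long-run expected average reward $r^*$.*

## Appendix A. Proof of Theorem 3: Lower Bound

The lower bound follows from the next result, applied with $k=k(p)$.

**Proposition 8** *Let $k\in\{2,3,4\}$. If $\liminf_TR(T)/T^{1/k}=0$, then a ladder of depth $k+1$ exists.*

**Choice of the Ladder**: Take a sequence of horizons $T\to\infty$ and feasible rules with expected regret $o(n)$, where $n=T^{1/k}$. After step $T$, dispose of stock until every coordinate is below one. The resulting run has length $\tau\in[T,(M+1)T]$. Let $N_e$ count its plays of $e$. By (3),
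$$X_t\ge0,\qquad |X_\tau|\le M,\qquad \sum_eg_e\,\mathbb EN_e=o(n).\tag{5}$$
Define
$$E_2=\{e:\mathbb EN_e\text{ is not }o(n)\},\qquad E_j=\{e:N_e\text{ is not }o_P(n^{j-1})\}\quad(3\le j\le k+1),$$
$$U_j^\perp=\Big\{\vartheta:\max_{t\le\tau}|\vartheta\cdot X_t|=o_P(n^{j-1})\Big\}\quad(2\le j\le k+1).$$
The sets $E_j$ and the spaces $U_j$ are nested. We have $g=0$ on $E_2$ by (5), and $E_{k+1}\ne\emptyset$ because $\tau\ge n^k$.

**Certificates**: For $2\le j\le k+1$, a *$j$-certificate* consists of vectors $\theta_s\in\mathbb R^M$, a function $h$ and numbers $\eta_e\geq0$ such that
$$\theta_s-\theta_{s'}\perp U_{j-i}\quad\text{if }1\le i<j\text{ and }s,s'\text{ share an }i\text{-cluster},\tag{6}$$
$$\theta_{s_e}\cdot u_e+p_eh-h(s_e)=\eta_e\quad\text{for }e\in E_j.\tag{7}$$

**Lemma 9** *Suppose that $\eta\ge0$ and that $\sum_ef_e\eta_e=\vartheta\cdot u(f)$ for all $f\in\mathcal F_j(s)$. Then there is a $j$-certificate with this $\eta$ and with $\theta_s=\vartheta$.*

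**Proof** The functional $\sum_ef_e\eta_e-\vartheta\cdot u(f)$ is a linear combination of the equations that define $\mathcal F_j(s)$. The flow equations supply $h$. Condition (4) supplies a vector $\theta^{i,K}\perp U_{j-i+1}$ for each $i$-cluster $K\not\ni s$. Put $\theta_{s'}=\vartheta+\sum_{(i,K):\,s'\in K}\theta^{i,K}$, which gives (7).

If two states share an $i$-cluster, their sums differ only in terms of index greater than $i$. These terms are orthogonal to $U_{j-i}$, which gives (6). ∎

Given a $j$-certificate, write
$$Y_t:=\theta_{s_{t+1}}\cdot X_t+h(s_{t+1})-h(s_1)=W_t+V_t+J_t.\tag{8}$$
Here $W$ is the martingale with increments $\mathbb 1\{e_t\in E_j\}(h(s_{t+1})-p_{e_t}h)$, and $V$ has increments $\mathbb 1\{e_t\in E_j\}\eta_{e_t}$.

By (6) and (7), $J$ does not change on steps in $E_j$. On any other step, its increment is $(\theta_{s_{t+1}}-\theta_{s_t})\cdot X_t+O(1)$. For $i<j$ there are $o_P(n^i)$ steps in $E_i\setminus E_{i+1}$. On these, (6) shows that the inner product is uniformly $o_P(n^{j-i-1})$, and that it is zero if $i=j-1$. Therefore
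$$\sum_{t\le\tau}|J_t-J_{t-1}|=o_P(n^{j-1}).\tag{9}$$
For $j=2$, the left side also has expectation $o(n)$.

The next lemma rules out gains from gambling. It is the only place where $k\le4$ is used.

**Lemma 10** *Every $j$-certificate has $\eta=0$, and $\theta_s\perp U_j$ for all $s$.*

**Proof** By (5), $Y_\tau=O(1)$. Since $V\ge0$, we obtain $W_\tau\le|J_\tau|+O(1)$. We claim that $\mathbb EW_\tau^+=o(n^{j-1})$. For $j=2$ this is immediate. For $j\ge3$,
$$\mathbb EW_\tau^2\le CT=Cn^k\le Cn^{2(j-1)}.$$
Thus $W_\tau^+/n^{j-1}$ is uniformly integrable, and it tends to zero in probability by (9). This proves the claim.

Since $\mathbb EW_\tau=0$, we have $\mathbb E|W_\tau|=o(n^{j-1})$. Doob's inequality gives $\max_t|W_t|=o_P(n^{j-1})$. By (8), $V_\tau=\sum_{e\in E_j}\eta_eN_e$ is $o_P(n^{j-1})$, and its expectation is $o(n)$ if $j=2$. The definition of $E_j$ forces $\eta=0$.

It follows that $\max_t|Y_t|=o_P(n^{j-1})$. By (6) with $i=1$, every difference $\theta_s-\theta_{s'}$ lies in $U_j^\perp$. Hence $\max_t|\theta_s\cdot X_t|=o_P(n^{j-1})$ for each fixed $s$. ∎

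**Proof of (L1)**: By Stiemke's lemma, a subspace with no strictly positive vector is orthogonal to a nonzero nonnegative vector. So if (L1) fails, some nonzero $\eta\geq0$ in $\mathbb R^{E_j}$ is orthogonal to $\{f\in\mathcal F_j(s):u(f)=0\}$. Then $\sum_ef_e\eta_e=\vartheta\cdot u(f)$ on $\mathcal F_j(s)$ for some $\vartheta$. This contradicts Lemmas 9 and 10.

**Proof of (L2)**: If $\vartheta\perp A_j(s)$, the same lemmas with $\eta=0$ give $\vartheta\perp U_j$. Thus $U_j\subseteq A_j(s)$.

Next, $\max_t\operatorname{dist}(X_t,U_j)=o_P(n^{j-1})$. The error bound of Hoffman (1952) gives
$$\operatorname{dist}(x,U_j\cap\mathbb R^M_+)\le C\operatorname{dist}(x,U_j)\quad\text{for }x\ge0.$$
So every vector orthogonal to $U_j\cap\mathbb R_+^M$ belongs to $U_j^\perp$. Hence the nonnegative vectors of $U_j$ span it.

**Proof of (L3)**: Since $Z_2(s)=\mathbb R^M$, let $j\ge3$. Any two chains of subspaces have a common adapted basis. Choose a basis of $\mathbb R^M$ in which each $A_i(s)$ and each $U_i$ is spanned by basis vectors.

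Take a basis vector $w\notin Z_j(s)$, and let $\vartheta$ be its dual vector. It suffices to show that $\vartheta$ annihilates the closed walks from $s$ in $G_j$.

Let $a,b$ be the largest indices with $w\in A_a(s)$ and $w\in U_b$. Then $b\le a$ by (L2), and $a+b\le j-1$. Moreover, $\vartheta$ is orthogonal to $A_{a+1}(s)$ and to $U_{b+1}$. Lemma 9 gives an $(a+1)$-certificate with $\eta=0$ and $\theta_s=\vartheta$.

Let $K$ be the $(a+1-b)$-cluster of $s$. By (6), $\theta_{s'}\perp U_{b+1}$ for all $s'\in K$. Set $\theta$ and $h$ to zero outside $K$. The result is again an $(a+1)$-certificate:

- Equation (7) persists because no arc of $G_{a+1}$ enters or leaves $K$.
- Condition (6) persists for $i\ge a+1-b$ because $K$ is a union of $i$-clusters.
- It holds for smaller $i$ because then $U_{a+1-i}\subseteq U_{b+1}$.

For this certificate, $\max_t|Y_t|=o_P(n^b)$. By (9), the total variation of $J$ is $o_P(n^a)$. Lemma 17(b) gives
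$$\sum_{e\in E_{a+1}}N_e\operatorname{Var}_{p_e}(h)=o_P(n^{a+b}).$$
Since $a+b\le j-1$, every $e\in E_j$ has $\operatorname{Var}_{p_e}(h)=0$.

On the $j$-cluster of $s$ we have $\theta\equiv\vartheta$. There, (7) gives $\vartheta\cdot u_e=h(s_e)-h(s')$ along each arc $s_e\to s'$ of $G_j$. This telescopes on closed walks, and Proposition 8 is proved. ∎

## Appendix B. Proof of Theorem 3: Upper Bound

Fix a ladder of depth $k\ge2$, and put $k_e=\max\{j:e\in E_j\}$. We show that $R(T)=O(T^{1/k})$.

Throughout, $n\ge2$ is an integer parameter. A random variable $Z$ is *light* if $\mathbb P(Z>z)\le Ce^{-cz}$ for $z\geq0$, with constants independent of $n$. A sum of a fixed number of light variables is light. We will use the following consequence of the maximal inequality for nonnegative supermartingales:
$$\text{if }\ \mathbb E[e^{c\xi_i}\mid\text{past}]\le e^{c\mu}\text{ for all }i,\ \text{ then }\ \sup_m\Big(\sum_{i\le m}\xi_i-\mu m\Big)\text{ is light}.\tag{10}$$

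### Routines

A *routine* for a triple $(s,s',w)$ is a procedure, depending on $n$, with its own memory. It may be called repeatedly when the process is at $s$. Each call takes almost surely finitely many steps, possibly none, and ends at $s'$. Its *error* is the sum of $u$ over all its steps, minus $w$ times the number of completed calls. Put
$$\mathcal B_j=\Big\{\sum_{1\le b<j}w_b:\ w_b\in U_b,\ |w_b|\le n^b\Big\}.$$

During the first $m$ calls, let $\tau_m$ be the number of steps, $N_e(m)$ the number of plays of $e$, and $\delta_m$ the largest distance of the error from $C\mathcal B_j$. The routine has *level $j$* if, for some $C$, both
$$\sup_m(\tau_m-Cm)\quad\text{and}\quad\sup_m\Big(\frac{\delta_m}{n}+\sum_e\frac{N_e(m)}{n^{k_e}}-\frac{Cm}{n^j}\Big)\tag{11}$$
are light, uniformly over all nonanticipating ways of calling it.

A vector $w$ is a *level-$j$ move at $s$* if $(s,s,w)$ has such a routine. Two states $s,s'$ are *linked at level $j$* if $(s,s',w)$ and $(s',s,-w)$ have such routines for some $w$. Every vector is a level-$1$ move, by doing nothing.

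We build routines from finitely many private copies of earlier ones. The total error is then the sum of the subroutines' errors and a *nominal error*. The latter is computed as if each subroutine call produced exactly its vector upon completion.

Suppose that a subroutine of level $i\le j$ is called $m'$ times during the first $m$ calls. Its contribution satisfies (11) at level $j$ provided that
$$\sup_m(m'-Cm)\quad\text{and}\quad\sup_m\big(m'n^{-i}-Cmn^{-j}\big)\quad\text{are light}.\tag{12}$$

**Lemma 11** *Let $j\ge2$.*

*(a) The level-$j$ moves at $s$ form a convex cone.*

*(b) Let $w\in U_{j-i}$ be a level-$j$ move at $s$, where $1\le i<j$. If $s,s'$ are linked at level $i$, then $w$ is a level-$j$ move at $s'$.*

**Proof** (a) For a sum, call both routines. For a multiple $\mu w$, make $\lfloor\mu m\rfloor$ subroutine calls during the first $m$ calls. The nominal error is bounded.

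(b) Do nothing except on every $n^{j-i}$-th call. On that call, use the link to go to $s$, make the move $n^{j-i}$ times, and return. The nominal error lies in $C\mathcal B_j$. Each direction of the link is used at most $mn^{i-j}$ times, so (12) holds. ∎

A *$j$-passage* is a fixed rule, independent of $n$, that leads from $s$ to $s'$ using pairs of $E_j$, and whose length $\ell$ has an exponential tail. Let $\xi$ be its total increment.

**Lemma 12** *Suppose that for each $a<j$, every element of $A_a(s')$ is a level-$a$ move at $s'$. Then $(s,s',\mathbb E\xi)$ has a level-$j$ routine that executes the passage in every call.*

**Proof** For $j=1$, simply execute the passage and apply (10). Let $j\ge2$.

Prefixing a fixed walk from $s'$ to $s$ turns every realization of the passage into a closed walk. By (L3), $\xi-\mathbb E\xi\in Z_j(s')$.

Choose a basis of $Z_j(s')$ in which each vector $w$ lies in some $A_a(s')\cap U_b$ with $a+b=j$. We may assume $b\le a$. Indeed, if $b>a$, then $w\in A_b(s')\cap U_a$ by (L2).

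For each basis vector $w$, keep a register $y$, initially zero. After a passage, add to $y$ the coefficient $\zeta$ of $w$ in $\xi-\mathbb E\xi$. While $|y|>n^b$, make the level-$a$ move $-\operatorname{sign}(y)w$ and reduce $|y|$ by one. Let $m'$ count these corrections.

We have $m'\le\sum|\zeta|$, which gives the first part of (12). For the second part, note that $\zeta$ is centered and has an exponential tail. For a small fixed $c$, a passage multiplies the conditional expectation of $\cosh(cy/n^b)$ by at most $\exp(Cn^{-2b})$. A correction multiplies its value by at most $\exp(-c'n^{-b})$, where $c'=c\tanh(c/2)$. Therefore
$$\exp\big(c'm'n^{-b}-Cmn^{-2b}\big)\cosh(cy/n^b)$$
is a supermartingale in $m$. It follows that $\sup_m(m'n^{-b}-C'mn^{-2b})$ is light. Multiplying by $n^{b-a}\le1$ proves (12).

Between calls, the nominal error is $\sum yw\in C\mathcal B_j$. During a call it changes by at most $C(\ell+1)$. Its distance from a fixed multiple of $\mathcal B_j$ is thus at most $C(\ell-n)^+$. Since $\mathbb Ee^{c(\ell-n)^+}\le1+Ce^{-cn}$ and $e^{-cn}\le Cn^{-j}$, (10) gives the bound required in (11).

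Finally, the passages play only pairs with $k_e\ge j$, and (10) bounds their total length. ∎

**Lemma 13** *The following hold for $1\le j\le k$.*

*(a) Every element of $A_j(s)$ is a level-$j$ move at $s$.*

*(b) Any two states of a $j$-cluster are linked at level $j$.*

*(c) For $e\in E_j$, the triple $(s_e,s_e,0)$ has a level-$j$ routine that plays $e$ in every call.*

**Proof** We use induction on $j$. Part (a) is trivial for $j=1$. Let $j\ge2$ and $w=u(f)$, with $f\in\mathcal F_j(s)$. By adding a multiple of the flow in (L1), we may assume that $f$ is strictly positive on $E_j$.

In each cluster $K$ choose a state $s_K$, with $s_K=s$ if $s\in K$. We show, for $i=j,j-1,\dots,1$, that $u(f,K)$ is a level-$j$ move at $s_K$ for every $i$-cluster $K$.

For $i=j$, there is nothing to prove if $K$ has no pair of $E_j$. Otherwise, play actions in proportion to $f$, from $s_K$ until the first return. By the cycle formula for stationary measures, the mean increment is a positive multiple of $u(f,K)$. Apply Lemmas 12 and 11(a).

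For $i<j$, split $K$ into $(i+1)$-clusters $K'$. If $s\in K'$, then $s_{K'}=s_K$. Otherwise $u(f,K')\in U_{j-i}$ by (4), and Lemma 11(b) transfers this move to $s_K$. Now add the moves. The case $i=1$ is (a).

For (b), use uniformly random pairs of $E_j$ to obtain passages from $s$ to $s'$ and back. The expected counts of the round trip form a flow $f$ supported in the $j$-cluster of $s$. Hence $-f\in\mathcal F_j(s)$. Apply Lemma 12 to both passages, and follow the second by the move $-u(f)$.

For (c), argue in the same way with the passage that plays $e$ and then returns to $s_e$. ∎

### Building Up and Running Down the Stock

**Proposition 14** *For every $n\ge2$ and every initial state, there is a tour with $N_e\ge n^{k_e}$ for all $e$, for which*
$$\tau-Cn^k\qquad\text{and}\qquad\frac{D+|X_\tau|}{n}+\sum_e\frac{N_e}{n^{k_e}}$$
*are light.*

**Proof** By (L2), each $U_b$ contains a nonnegative vector $v_b$ that is positive in every coordinate on which $U_b$ does not vanish identically. By (L2) and Lemma 13, the elements of $U_b$ are level-$b$ moves at every state.

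Let $\Lambda$ be a large integer. The tour has the following stages, each of which uses fresh routines.

1. For $b=2,\dots,k-1$, make the level-$b$ move $v_b$ exactly $\Lambda n^b$ times.
2. For each $e$, walk to $s_e$ by random actions, and make $n^{k_e}$ calls to the routine of Lemma 13(c) at level $k_e$.
3. For $b=k-1,\dots,2$, remove the reserve $y_b$ defined below by level-$b$ moves.

Write the error of each level-$j$ routine as $\sum_{b<j}w_b$ plus a remainder of norm at most $\delta_m$, where $w_b\in U_b$ and $|w_b|\le Cn^b$. Let $y_b$ be the nominal displacement of the stages with index $b$, plus all the terms $w_b$.

These terms arise only after the rising stage $b$ and before the falling stage $b$. Their sum has norm at most $Cn^b$, with $C$ independent of $\Lambda$. So for large $\Lambda$ we have $y_b\ge0$ until the falling stage $b$ begins.

In that stage, expand $y_b$ in a fixed basis of $U_b$. Interleave the moves along the basis vectors and their negatives so that the reserve follows the segment from $y_b$ to $0$, up to a bounded rounding error. This takes $O(n^b)$ calls, and the segment is nonnegative.

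Every level-$j$ routine used directly by the tour is called $O(n^j)$ times. By (11), the remainders divided by $n$ are light, and the claims about $N_e$ and $\tau$ hold. The stock differs from $\sum_{b\ge2}y_b$ by $O(n)$, the remainders and the increments of the walks. This proves the claims about $D$ and $X_\tau$. ∎

### Completing the Proof

Execute this tour safely. It makes at most $D+2\le\tau+2$ detours. By (10), its real duration minus $C_1n^k$ is light, for some $C_1$.

Since $g=0$ on $E_2$, a completed tour contributes to (3) at most
$$C\Big(\sum_{e\notin E_2}N_e+|X_\tau|+\text{length of its detours}\Big),$$
which has expectation $O(n)$.

With $t$ steps remaining, run the tour with $n=\lfloor(t/(C_1+1))^{1/k}\rfloor$. If $n<2$, finish with cheap actions. The horizon interrupts the tour with probability at most $Ce^{-cn^k}$, and the tour then contributes at most $Ct$. This adds $O(1)$ in expectation.

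A completed tour uses at least $n^k\ge ct$ real steps. The remaining time thus decreases geometrically, and
$$R(T)\le C\sum_{i\ge0}\big((1-c)^iT\big)^{1/k}=O(T^{1/k}).\qquad∎$$

## Appendix C. Proof of Theorem 5

We count time in rounds, which affects only constants. Every feasible flow in (1) has reward at most zero, and $\text{work}_1$ attains zero. So $r^*=0$, and the regret is $P+|x_T|$, where $P$ counts the cheap actions.

Define $n,w$ and $q_i$ by
$$T=n^mw^{L-m+1},\qquad n=w^\beta T^{1/4-\beta/2},\qquad q_i=\begin{cases}n,&i\le m,\\ w,&i>m.\end{cases}\tag{13}$$
In each of the three cases, $n=T^\alpha$ and $n^2\le w\le\sqrt T$. For the plain chain, put $q_i=n=T^{1/(L+1)}$. In all cases, $T=q_1\cdots q_{L-1}q_L^2$. We must show that $R(T)=\Theta(n)$.

### Preliminary Results

In polar coordinates $(\varrho,\varphi)$ on the positive quadrant, let
$$\psi=\varrho^\beta\cos\big(\beta(\varphi-\pi/4)\big).$$
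This function is harmonic and comparable to $\varrho^\beta$. Its gradient has length $\beta\varrho^{\beta-1}$ and angle $(1-\beta)\varphi+\pi\beta/4$. Since $\kappa=\tan(\pi\beta/4)$,
$$d_l\cdot\nabla\psi\ge0\text{ on the quadrant, with equality on }\{x_l=0\}.\tag{14}$$
The cone generated by $d_1,d_2$ contains $\mathbb R_+^2$. Below, $\varrho_0$ is a sufficiently large constant.

**Lemma 15** *Suppose that $x\ge0$ and $|x|\le v$, where $v\ge1$. For large $t$, at most $t/20$ gambles and conversions, which keep $x\ge0$, lead to a point $x'$ with*
$$\mathbb E\sqrt{|x'|}\le C\big(1+v^\beta t^{1/4-\beta/2}\big).$$

**Proof** Stop when $|x|\le\varrho_0$ or after $\lfloor t/20\rfloor$ rounds. Until then, pull $\text{convert}_l$ if $x_l<1$, and gamble otherwise. No two conversions are consecutive.

Since $\kappa>\tan(\pi/8)$, we can choose $\omega\in(\frac12,1)$ with $\omega\tan(\pi\omega/4)<\kappa/2$. Put
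$$\chi=\varrho^{1/2}\cos\big(\omega(\varphi-\pi/4)\big),\qquad V=\psi+\chi.$$
The Laplacian of $\chi$ is at most $-c\varrho^{-3/2}$. Also, $d_l\cdot\nabla\chi\le-c\varrho^{-1/2}$ on $\{x_l=0\}$.

By Taylor's formula, a gamble changes $V$ in expectation by at most $-c\varrho^{-3/2}+O(\varrho^{\beta-3})$. By (14), a conversion changes it by at most $-c\varrho^{-1/2}+O(\varrho^{\beta-2})$. So the stopped process $V$ is a supermartingale, and $\mathbb E|x'|^\beta\le Cv^\beta$.

Let $F$ be the event $|x'|>\varrho_0$. We claim that
$$\mathbb P(F)\le Cv^\beta t^{-\beta/2}.\tag{15}$$
We may assume $V_0\le t^{\beta/2}$. The maximal inequality gives the bound in (15) for the probability that $V$ ever exceeds $t^{\beta/2}$. Stop at that time as well, so that $V\le\bar V:=t^{\beta/2}+C$.

Before stopping, $\varrho\le C\sqrt t$. Each gamble therefore gives $V$ a conditional variance of at least $c\varrho^{2\beta-2}\ge c't^{\beta-1}$. The conditional drift of $(\bar V-V)^2$ is at least the conditional variance of $V$. Hence these variances have expected sum at most $2\bar VV_0$.

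The expected number of gambles is thus at most $Cv^\beta t^{1-\beta/2}$. Reaching the time limit requires $ct$ gambles, so Markov's inequality proves (15).

Finally, Hölder's inequality gives
$$\mathbb E\big[\sqrt{|x'|};F\big]\le\big(\mathbb E|x'|^\beta\big)^{1/(2\beta)}\,\mathbb P(F)^{1-1/(2\beta)}\le Cv^\beta t^{1/4-\beta/2}.\qquad∎$$

For lower bounds, regard a cheap action at an outcome state as accepting the outcome and then making a *purchase*. A cheap action at the hub is also a purchase. Each purchase adds a vector with entries in $[0,2]$. Let $B_t$ count the pulls of the burn arms.

**Lemma 16** *Consider any feasible rule, and suppose that $|x|\ge v$ at a stopping time, where $1\le v\le\sqrt T$. Conditionally on the history at that time,*
$$\mathbb E\sqrt{1+B_T+|x_T|}\ge c\,v^\beta T^{1/4-\beta/2}.$$

**Proof** Put $y_t=x_t+(\varrho_0+B_t)(1,1)$. Apart from gambles, every change in $y$ lies in the cone generated by $d_1,d_2$. Such changes decrease neither $|y|$ nor, by (14), $\psi(y)$.

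The function $\Psi=\psi-\sqrt\psi$ is increasing in $\psi$ and comparable to $\varrho^\beta$ for large $\varrho$. Its Laplacian is
$$\tfrac14\psi^{-3/2}\|\nabla\psi\|^2\ge c\varrho^{\beta/2-2},$$
while its third derivatives are $O(\varrho^{\beta-3})$. Hence $\Psi(y_t)$ is a submartingale.

Let $\sigma$ be the first time, from the given time on, at which $|y|\ge3\sqrt T$, or $T$ if there is none. The total effect of later gambles on $|y|$ has mean zero and variance at most $T$. So once this level is reached, Chebyshev's inequality gives $|y_T|\ge\sqrt T$ with conditional probability at least $3/4$.

We obtain
$$\mathbb E\min\{|y_T|,\sqrt T\}^\beta\ge cv^\beta.$$
This is immediate if the level is reached at the start. Otherwise $|y_\sigma|\le C\sqrt T$, so the left side is at least $c\,\mathbb E\Psi(y_\sigma)$, and optional stopping applies.

Since $\beta>\frac12$, we have $\sqrt z\ge\min\{z,\sqrt T\}^\beta T^{1/4-\beta/2}$ for $z\geq0$. The result follows because $|y_T|\le C(1+B_T+|x_T|)$. ∎

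### Lower Bound

Suppose that $\mathbb E[P+|x_T|]=o(n)$ along a sequence of horizons. We show that every arm is pulled $o_P(T)$ times. Together with $P=o_P(T)$, this is a contradiction.

*Burning.* The random shifts of couple $0$ form a martingale $W$ with quadratic variation $B_T$. Both members of this couple stay nonnegative, so $\max_t|W_t|\le2P$. The inequality of Davis (1970), $\mathbb E[W]_T^{1/2}\le C\,\mathbb E\max_t|W_t|$, gives $\mathbb E\sqrt{B_T}=o(n)$. In particular, $B_T=o_P(w)$.

*Size of $x$.* Fix $\varepsilon\in(0,1)$, and apply Lemma 16 at the first time that $|x|\ge\varepsilon w$. By (13),
$$c\,\varepsilon^\beta n\;\mathbb P\Big(\max_t|x_t|\ge\varepsilon w\Big)\le\mathbb E\sqrt{1+B_T+|x_T|}=o(n).$$
Hence $\max_t|x_t|=o_P(w)$.

*Production, conversion and gambling.* The process $|x_t|+B_t$, less the purchases of $x$, is a submartingale with maximum $o_P(w)$. Its compensator increases by $2$ for each production and by $1-\kappa$ for each conversion. By Lemma 17(a), both counts are $o_P(w)$. Lemma 17(b), applied to $|x_t|$, then shows that the number of gambles is $o_P(w^2)$, which is $o_P(T)$.

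*Work.* This step also covers the plain chain. Let $N_i$ count the pulls of work arms with index $i$, and put $N_{L+1}=0$. Let $Y^i$ be half the difference between the members of couple $i$.

Shifts preserve the total of a couple, so $\max_t|Y_t^i|=o_P(q_i)$. The process $Y^i$ is the sum of a martingale with quadratic variation $N_i$ and a process with total variation at most $N_{i+1}+2P$. Lemma 17(b) gives $N_L=o_P(q_L^2)$. Successive applications give
$$N_i=o_P(q_i\cdots q_{L-1}q_L^2),$$
and all these counts are $o_P(T)$.

### Upper Bound

The rule makes successive attempts. When $t$ rounds remain, compute $n,w,q_i$ with $t$ in place of $T$, and put $Q_i=\lceil2q_i\rceil$. If $t$ is below a suitable constant, finish with cheap actions.

Otherwise proceed as follows. Here $x$ refers only to the stock generated by the arms of the current attempt. For the plain chain, omit production and steps 2 and 3.

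1. Play $\lceil2n\rceil$ cheap actions, and produce $\lceil2w\rceil$ times.
2. Apply Lemma 15. By (13), the resulting point has $\mathbb E\sqrt{|x'|}\le Cn$.
3. Burn until both coordinates of $x$ are below one. Play a cheap action whenever a member of couple $0$ is below one.
4. Pull $\text{work}_1$ repeatedly, and track the net shift $Y^i$ of each couple. Whenever $|Y^i|=Q_i$ with $i<L$, pull the work arm of index $i+1$ that reduces $|Y^i|$. If $|Y^L|=Q_L$, end the attempt.

Since $|x'|\le Cw+t/20$, the first three steps finish within $t$ rounds. The number of cheap actions in step 3 is at most one plus the largest absolute value of a simple random walk with $\lfloor|x'|\rfloor$ steps. Its expectation is $O(n)$. Each attempt therefore adds $O(n)$ to the expected regret.

Step 4 is feasible because each member of couple $i$ starts with at least $Q_i$ units. A random shift raises the conditional expectation of $(Y^i)^2$ by one, and a correction lowers $(Y^i)^2$ by at least $Q_i$. So $\mathbb EN_{i+1}\le\mathbb EN_i/Q_i$, and the attempt ends early with probability at most
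$$\frac{\mathbb EN_L}{Q_L^2}\le\frac{t}{Q_1\cdots Q_{L-1}Q_L^2}\le\frac14.$$
The expected number of attempts is bounded, and $n$ increases with $t$. This proves the upper bound. ∎

## Appendix D. Proof of Theorem 7

Exploration and safe execution keep the stock nonnegative, whatever the estimates are. Each block of $S$ random actions plays any given real pair with probability at least $c$. Exploration thus takes $O(H^5)$ steps in expectation. We let $T$ be large.

**Estimates**: By Hoeffding's inequality and a union bound, with probability $1-O(1/T)$ we have
$$\|\hat p_e-p_e\|^2\le H^2/\nu_e\tag{16}$$
for all real pairs and all sample counts up to $T$.

On this event, the ball used to estimate the type contains $p$. Its radius tends to zero, so every stratum that it meets has $p$ in its closure. Among these strata, the one containing $p$ has strictly smallest dimension. The type is therefore correct. Proposition 14 gives $p\in\mathcal Q$, since $Ce^{-cH^2}\le T^{-4}$. Hence step 2 always finds a kernel.

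**Change of Measure**: Condition on a history at the start of a tour for which the type is correct and (16) holds. The chosen $q$ satisfies
$$\chi^2(p_e\,\|\,q_e)\le H\|p_e-q_e\|^2\le4H^3/\nu_e\le4H^{-2}n^{-k_e}.$$
The tour plays $e$ at most $H^2n^{k_e}+1$ times. The likelihood ratio of its run under $p$ against $q$ thus has second moment, under $q$, at most
$$\prod_e\big(1+\chi^2(p_e\,\|\,q_e)\big)^{H^2n^{k_e}+1}\le e^{8|E|}.$$
By the Cauchy–Schwarz inequality, the run fails to be $n$-good with $p$-probability at most $CT^{-2}$. Detours return to their starting state, and do not affect this calculation.

By (10), the detours of a tour last at most $CH^2n$ steps, except with probability $Ce^{-cH^2}$. There are at most $T$ tours. So with probability $1-O(1/T)$, all tours are good and have short detours. The complementary event contributes $O(1)$ to (3).

**Summing over Tours**: Such a tour lasts $O(H^2n^k)$ steps, and hence ends before the horizon. It contributes $O(H^2n)$ to (3).

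Consider the tours with $2^i\le n<2^{i+1}$. After $32H^5$ of them, the sample condition in step 1 holds for $2^{i+1}$. From then on, such a tour can be chosen only when fewer than $H^42^{(i+1)k}$ steps remain. Each uses at least $2^{ik}$ steps, so there are $O(H^5)$ of these tours in all. Therefore
$$\mathbb E\Delta(T)\le CH^5+\sum_{i:\,2^{ik}\le T}CH^72^i=O\big(H^7T^{1/k}\big).$$
The second form of the bound follows from Theorem 3.

Finally, a good tour lasts $O(T/H^2)$ steps. The expected regret is thus $o(T)$, uniformly over intermediate times and initial states. Restarting with horizons $2,4,8,\dots$ gives average reward $r^*$. ∎

## Appendix E. Some Properties of Martingales

The processes below start at zero and belong to a sequence of finite-horizon experiments.

**Lemma 17**

*(a) Let $Q$ be a submartingale whose increments are bounded in absolute value by a predictable process $\zeta_t$. If $\max_tQ_t$ and $\max_t\zeta_t$ are $o_P(a)$, then the compensator of $Q$ is $o_P(a)$.*

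*(b) Let $Y=W+J$, where $W$ is a martingale with uniformly bounded increments and $J$ is adapted. Suppose that $a\to\infty$, $a\le b$, $\max_t|Y_t|=o_P(a)$, and the total variation of $J$ is $o_P(b)$. Then the predictable quadratic variation of $W$ is $o_P(ab)$.*

**Proof** (a) Choose $\varepsilon\to0$ so slowly that both maxima are at most $\varepsilon a$ with probability tending to one. Stop at the first $t$ with $Q_t>\varepsilon a$ or $\zeta_{t+1}>\varepsilon a$. The stopped process is at most $2\varepsilon a$, so its compensator has expectation at most $2\varepsilon a$. Apply Markov's inequality.

(b) Write $m_t=W_t-W_{t-1}$ and $Q_t=\sum_{i\le t}(2Y_{i-1}m_i+m_i^2)$. The compensator of $Q$ is the predictable quadratic variation of $W$. We have
$$Y_i^2\ge(Y_{i-1}+m_i)^2-2|Y_{i-1}+m_i|\,|J_i-J_{i-1}|.$$
Summing gives
$$Q_t\le Y_t^2+2\Big(\max_i|Y_i|+C\Big)\sum_i|J_i-J_{i-1}|,$$
which is $o_P(ab)$ uniformly in $t$. Apply (a) with $\zeta_t=C(|Y_{t-1}|+1)$. ∎

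## References

M. Ajdarów. Efficient analysis of polynomial asymptotic estimates for VASS MDPs. arXiv:2503.05006, 2025.

M. Ajdarów. Polynomial VASS MDPs. arXiv:2611.04082, 2026.

E. Altman. *Constrained Markov Decision Processes*. Chapman and Hall/CRC, 1999.

S. Aspandiiarov, R. Iasnogorodski, and M. Menshikov. Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. *Annals of Probability*, 24(2), 1996.

O. Besbes, Y. Kanoria, and A. Kumar. Dynamic resource allocation: Algorithmic design principles and spectrum of achievable performances. *Operations Research*, 2025.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

T. Brázdil, A. Kučera, and P. Novotný. Optimizing the expected mean payoff in energy Markov decision processes. arXiv:1607.00678, 2016.

P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66(7), 2020.

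L. Chen, R. Jain, and H. Luo. Learning infinite-horizon average-reward Markov decision processes with constraints. In *ICML*, 2022.

B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8, 1970.

A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49, 1952.

S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Mathematics of Operations Research*, 37(2), 2012.

R. Kumar and R. Kleinberg. Non-monotonic resource utilization in the bandits with knapsacks problem. In *NeurIPS*, 2022.

R. Singh, A. Gupta, and N. B. Shroff. Learning in Markov decision processes under constraints. arXiv:2002.12435, 2020.

S. R. S. Varadhan and R. J. Williams. Brownian motion in a wedge with oblique reflection. *Communications on Pure and Applied Mathematics*, 38, 1985.

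K. Yu, S. Bae, and D. Lee. Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093, 2026.

J. Zhang. Online resource allocation with continuous random consumption: Regret under degeneracy. arXiv:2607.02196, 2026.

F. Zuleger. The polynomial complexity of vector addition systems with states. In *FoSSaCS*, 2020.
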